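\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cert}{\textsc{Certify}}
\newcommand{\Trial}{\textsc{Trial}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Nearly Tight Bounds for Optimal Policy Value Estimation\\ When the Arms Share a Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds it takes to estimate the value of the optimal policy in a disjoint linear contextual bandit with $K$ arms and $d$-dimensional Gaussian contexts of known covariance. Kong, Valiant and Brunskill showed that about $K\sqrt d$ rounds suffice and that adaptivity saves at most a polylogarithmic factor. Their lower bounds hide the signal in noise variances that differ between arms. We show that the answer changes when the arms share one noise variance. Additive error $\epsilon$ then requires $\Omega((\sqrt{Kd}+K)/\epsilon^2)$ rounds, and for every fixed $\epsilon$ an adaptive algorithm matches this bound up to a factor $K^{o(1)}$. Passive algorithms still require $\Omega(K\sqrt d/\epsilon^2)$ rounds, so adaptivity is worth a factor $K^{1/2+o(1)}$ when $d\ge K$. A further lower bound shows that this advantage is gone at accuracy about $d^{-1/4}$.
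\end{abstract}

\section{Introduction}

We study how the number of arms affects the cost of estimating the value of the best policy in a disjoint linear contextual bandit. The question is whether each arm must be paid for separately, or whether learning about a few arms can make the others cheap.

In the disjoint model~\cite{li}, each of $K$ arms has its own coefficient vector in $\mathbb R^d$, so there are about $Kd$ parameters. Kong, Valiant and Brunskill~\cite{kvb} discovered that the optimal value can be estimated long before these parameters can be learned. Building on variance estimation in regression~\cite{dicker,kv}, they obtained error $\epsilon$ from $\tilde O(K\sqrt d/\epsilon^2)$ rounds for Gaussian contexts of known covariance. Their algorithm pulls all arms equally often. They also proved that adaptive algorithms need $\Omega(K\sqrt d/(\epsilon^2\log^{3/2}(dK)))$ rounds, which seems to leave only logarithms to improve. Lee et al.~\cite{lee} later treated other context distributions, without improving the dependence on $K$ in this model. Recent work on adaptivity in value estimation and best arm identification~\cite{ove,mxj} concerns bandits without contexts.

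Both lower bounds of~\cite{kvb} use the same device. An arm whose signal has variance $\epsilon^2$ is given noise of variance $1-\epsilon^2$, so that its rewards look like those of the other arms. This is unavailable in the textbook model~\cite{ls}, where every arm has $N(0,1)$ noise. In a single regression, knowing the noise level is known to make the signal strength easier to detect~\cite{itv}. The value of a bandit, however, also depends on the angles between the arms, and the reward variances say nothing about these.

We determine the complexity at fixed accuracy when the arms share a noise variance. Up to a factor $K^{o(1)}$ it is $\sqrt{Kd}+K$, which for $d\ge K$ is the square root of the number of parameters. The improvement needs adaptivity. For $K=d$, an adaptive algorithm uses $d^{1+o(1)}$ rounds, while every passive algorithm needs $\Omega(d^{3/2})$.

The lower bounds are short, and most of the work goes into showing that $\sqrt{Kd}+K$ is attained. That budget buys only about $K$ of the $K^2$ inner products between arms, arranged in a few rectangles. From these we must find the expected maximum of a Gaussian vector to \emph{additive} error $o(1)$, although it can be of order $\sqrt{\log K}$. The approximation scheme of Meka~\cite{meka} and the sparsifiers of~\cite{dnos,nad} start from the whole process. Our algorithm borrows several ideas. Splitting a union of events according to a winner goes back to Karp, Luby and Madras~\cite{klm}. Recursive tests at geometrically increasing sampling rates were used for matchings by Kapralov et al.~\cite{kmnt}. Removing correlations by conditioning is the pinning method of~\cite{montanari,rt}. Our lower tail bound is inspired by the link between chaos and superconcentration~\cite{chatterjee}, by Subag's use of orthogonal near-maximizers~\cite{subag}, and by the inequality of Paouris and Valettas~\cite{pv}. Additive accuracy comes from measuring the error of each recursive test as a slight shrinking of the covariance, which log-concavity allows us to control.

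\section{Problem Setting}

In round $t$ the algorithm sees an independent context $x_t\sim N(0,I_d)$, pulls an arm $a\in[K]$, and receives
\[
y_t=\beta_a^Tx_t+b_a+\eta_t .
\]
A known covariance reduces to the identity by a change of variables. We assume $\|\beta_a\|\le1$ and $|b_a|\le1$. The noise is drawn independently from a distribution that may depend on the arm, with mean zero and fourth moment at most $3$. \emph{Its variance $\sigma^2$ is the same for all arms.} Our algorithm does not need to know $\sigma^2$. Our lower bounds hold even if the noise is known to be $N(0,1)$.

The target is $OPT=\E_x\max_a(\beta_a^Tx+b_a)$. An algorithm has \emph{error $\epsilon$} if, on every instance, its output after $T$ rounds is within $\epsilon$ of $OPT$ with probability at least $2/3$. It is \emph{passive} if its choice of arms does not depend on the rewards. A passive algorithm may be randomized, may allocate unevenly, and may see all $T$ contexts in advance.

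\section{Summary of Results}

In the lower bounds, $c>0$ and $d_0$ are absolute constants, and $K\ge2$, $d\ge d_0$, $0<\epsilon\le c$. The first result limits how far a shared noise level can improve on $K\sqrt d/\epsilon^2$.

\begin{theorem}[Lower bound for adaptive algorithms]\label{thm:adaptive}
Every algorithm with error $\epsilon$ uses
\[
T\ge c\,\frac{\sqrt{Kd}+K}{\epsilon^2}
\]
rounds.
\end{theorem}

Our main result is that the exponents of $K$ and $d$ in this bound are correct.

\begin{theorem}[Main result, matching upper bound]\label{thm:main}
For every $\gamma>0$ there is a constant $C$ such that, for all $K\ge C$ and $d\ge1$, an adaptive algorithm uses at most $K^\gamma(\sqrt{Kd}+K)$ rounds and has error
\[
\frac{(\log\log K)^C}{\sqrt{\log K}} .
\]
\end{theorem}

For fixed $\gamma$ the algorithm runs in polynomial time, but $C$ is very large and we do not propose it for practical use. It never looks at the current context before pulling an arm. It does have to look at past rewards.

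\begin{theorem}[Lower bound for passive algorithms]\label{thm:passive}
Every passive algorithm with error $\epsilon$ uses $T\ge cK\sqrt d/\epsilon^2$ rounds.
\end{theorem}

Together with the passive algorithm of~\cite[Corollary 1]{kvb}, these theorems give a polynomial separation.

\begin{cor}[The value of adaptivity]
Fix $0<\epsilon\le c$. As $K\to\infty$, uniformly in $d\ge K$, the number of rounds needed for error $\epsilon$ is $K^{1/2+o(1)}\sqrt d$ for adaptive algorithms and $K^{1+o(1)}\sqrt d$ for passive ones.
\end{cor}

Finally, the separation cannot persist at all accuracies.

\begin{theorem}[Lower bound at high accuracy]\label{thm:high}
If also $d\ge\log K$, every algorithm with error $\epsilon$ uses
\[
T\ge cK\min\Big\{\frac1{\epsilon^4},\ \frac1{\epsilon^2}\sqrt{\frac d{\log K}}\Big\}
\]
rounds.
\end{theorem}

The smallest error covered by~\cite[Corollary 1]{kvb} is $\epsilon=\sqrt{\log K}/d^{1/4}$. At that error, Theorem~\ref{thm:high} shows that their passive algorithm is optimal up to a factor $O(\log^3K)$, even with known noise.

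\section{The Estimator}

As in~\cite{kvb}, we start from $OPT=\E\max_ar_a$, where $r\sim N(b,H)$ and $H_{ab}=\beta_a^T\beta_b$. With a shared noise level, reward variances give the diagonal of $H$ cheaply. An off-diagonal entry can be estimated once the \emph{product} of the two arms' sample sizes exceeds $d$. So $\sqrt{Kd}$ rounds buy one row of $H$, or more generally $1/q$ rows restricted to a common $q$-fraction of the columns.

This is too little to simulate $r$. We instead simulate each arm in its own copy of the process and ask whether it beats the arms correlated with it. After conditioning on a few coordinates, these arms are a small fraction of the total, so the question can be answered recursively. We ask it first on small random subsets. Only about $1/q$ candidates survive a subset of density $q$, which fits the shape of the budget.

\subsection{Main Algorithm}

Fix $\gamma\in(0,1)$. We prove Theorem~\ref{thm:main} with $K^{43\gamma}$ in place of $K^\gamma$, which is equivalent. Throughout the upper bound, $K$ is sufficiently large in terms of $\gamma$. Set
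\begin{gather*}
L=\log K,\qquad V=L^4,\qquad h=K^\gamma,\qquad R=\lceil K^{\gamma^2}\rceil,\qquad J=\lceil\log_2K\rceil,\\
D=\lfloor1/\gamma\rfloor+1,\qquad \lambda_\ell=(\log L)^{2\ell+2},\qquad p_\ell=e^{-\lambda_\ell/L}\qquad(0\le\ell\le D).
\end{gather*}
Note that $e^{\lambda_\ell}$ exceeds every fixed power of $L$ and is $K^{o(1)}$. Also $p_\ell\ge1/2$ and $K^{1-p_\ell}\le e^{\lambda_\ell}$. We call a probability \emph{negligible} if it is $K^{-\omega(1)}$.

A \emph{state} $\omega=(\mu,M,s)$, with $0<s\le1$, stands for the law $N(\mu,sM)$ of a vector $X\in\mathbb R^K$. The initial state is $\omega^0=(L^2b,L^4H,1)$, the law of $L^2r$. We write $\PP_p$ and $\E_p$ for the shrunken law $X\sim N(\mu,psM)$. For $A\subseteq[K]$ put
\[
Z_A=\sum_{a\in A}e^{X_a},\qquad f_A=\log Z_A .
\]
To \emph{pin} arm $a$, draw an \emph{innovation} $z\sim N(0,1)$ and update
\[
\mu\gets\mu+\sqrt s\,z\,m,\qquad M\gets M-mm^T,\qquad\text{where } m=\frac{M_{\cdot a}}{\sqrt{1+M_{aa}}}.
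\]
This is the Bayesian update on observing
\begin{equation}\label{eq:obs}
X_a+\xi=\mu_a+\sqrt{s(1+M_{aa})}\,z,\qquad \xi\sim N(0,s)\text{ independent of }X.
\end{equation}
In the analysis we may therefore generate the innovations of a state from a \emph{hidden vector} $X$, whose conditional law is always the current state. Pins decrease $M$ in the semidefinite order, so $|M_{ab}|\le V$ always. The final $M$ does not depend on the order of the pins.

Algorithms~\ref{alg:main}--\ref{alg:trial} are simulations, and they use the bandit only to learn entries of $b$ and $H$. Their comparisons are made with computed values of scores, thresholds and entries of $M$. Section~\ref{sec:entries} shows that these are within $L^{-4}$ of the true values. Symbols in the analysis always denote true values.

\begin{algorithm}[ht]
\caption{Estimating $OPT$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$n=1$ \TO $\lceil L^2\rceil$}
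\STATE Draw $v$ uniformly from $[-3L^{5/2},3L^{5/2}]$ and run $\Cert_D(\omega,[K],v)$ on a fresh copy $\omega$ of $\omega^0$.
\ENDFOR
\STATE \textbf{Output}: $3\sqrt L\,(1-2\alpha)$, where $\alpha$ is the fraction of runs that accept.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Cert_\ell(\omega,A,v)$, for $|A|<h^\ell$; its pins modify $\omega=(\mu,M,s)$}\label{alg:cert}
\begin{algorithmic}[1]
\STATE If $A=\emptyset$, \textbf{accept}.
\STATE Pin $\lceil h^5\rceil$ independent uniformly random arms of $A$. Set $t\gets v+10\lambda_{\ell-1}$.\label{line:sparsify}
\FOR{phase $r=1$ \TO $R$}
\STATE For $i=1,\dots,R$, let $Q_i\gets\Trial_\ell((\mu,M,p_\ell s),A)$.
\STATE If fewer than $R/L^2$ of the lists $Q_i$ contain a score of at least $t+1$, \textbf{accept}.
\STATE Pin every arm in $Q_1,\dots,Q_R$.
\ENDFOR
\STATE \textbf{Reject}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
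\caption{$\Trial_\ell(\omega,A)$; the state $\omega=(\mu,M,s)$ is not modified}\label{alg:trial}
\begin{algorithmic}[1]
\FOR{$a\in A$}
\STATE Make a copy $\omega_a$ of $\omega$ and pin $a$ in it, with innovation $z_a$.
\STATE Give $a$ the \emph{score} $v_a\gets\mu_a+\sqrt{s(1+M_{aa})}\,z_a+e_a$, where $e_a\sim\mathrm{Exp}(1)$.
\ENDFOR
\STATE $Q\gets A$.
\FOR{test $j=J,J-1,\dots,0$}
\STATE Let $S_j$ contain each arm of $[K]$ independently with probability $2^{-j}$.
\FOR{$a\in Q$}
\STATE $A'\gets\{b\in A\cap S_j: b\ne a,\ M_{ab}\ge L^{-3}/2\}$.\label{line:near}
\STATE If $|A'|\ge h^{\ell-1}$, or otherwise if $\Cert_{\ell-1}(\omega_a,A',v_a)$ rejects, remove $a$ from $Q$.\label{line:call}
\ENDFOR
\STATE Keep only the $2^jR$ highest-scoring arms of $Q$.\label{line:prune}
\ENDFOR
\STATE \textbf{Output}: $Q$, with its scores.
\end{algorithmic}
\end{algorithm}

The sets $S_j$ are shared between calls, which is what makes the queries rectangular. A \emph{step} is a top-level call or one execution of lines~\ref{line:near}--\ref{line:call} of Algorithm~\ref{alg:trial}. The $n$th top-level call has \emph{address} $(n)$. Inside a step with address $\mathsf a$, all steps in phase $r$, trial $i$ and test $j$ have address $(\mathsf a,r,i,j)$, and they use one random set attached to that address. Different addresses have independent sets, and all other random choices are fresh. The input of a call does not depend on any set whose address properly extends its own. So, given its input, each call behaves as if all its randomness were fresh.

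The guarantee for $\Cert$ has two parts. It almost never rejects when $f_A\le v$, and acceptance certifies a slightly weaker event under a slightly shrunken law.

\begin{proposition}\label{prop:cert}
For $0\le\ell\le D$ and every input to $\Cert_\ell$, each of the following has probability at most $K^{-10}$.
\begin{enumerate}
\item[(i)] It rejects, and the hidden vector of $\omega$ satisfies $f_A\le v$.
\item[(ii)] It accepts, and the final state has $\PP_{p_\ell}(f_A\le v+\lambda_\ell)<1-1/L$.
\end{enumerate}
\end{proposition}

\subsection{Estimating Entries of $H$}\label{sec:entries}

\begin{proposition}\label{prop:cost}
With probability at least $0.9$, Algorithm~\ref{alg:main} can be run with at most $K^{43\gamma}(\sqrt{Kd}+K)$ rounds and with all computed values within $L^{-4}$ of the true ones.
\end{proposition}

\begin{proof}
\emph{Single entries.} Let $\zeta=h^{-14}$. The average of $yx$ over $n$ pulls of arm $a$ has mean $\beta_a$ and covariance $\preceq O(1/n)I$. The inner product of two independent averages, of sizes $n$ and $n'$, is therefore unbiased for $H_{ab}$ with variance $O(1/n+1/n'+d/(nn'))$. This is the estimator of~\cite{kvb} with unequal sample sizes. For each \emph{rate} $q\in\{1,\frac12,\dots,2^{-JD}\}$ take
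\[
n_q=\Theta\big(\zeta^{-2}\max\{1,q\sqrt{Kd}\}\big),\qquad n_q'=\Theta\big(\zeta^{-2}\max\{1,q^{-1}\sqrt{d/K}\}\big).
\]
Give each arm two infinite tapes of samples, revealed by pulling the arm when needed. The rate-$q$ estimate of $H_{ab}$ is the median of $O(L)$ such inner products, computed from prefixes of the first tape of $a$ and the second tape of $b$. With probability $1-o(1)$ these estimates are within $\zeta$ for all pairs and all rates.

We first read $O(L\zeta^{-2})$ samples from every tape. By the median of means, these give all $b_a$ and all reward variances $H_{aa}+\sigma^2$ to within $\zeta$. The rate-$1$ estimate of $H_{11}$ then gives $\sigma^2$, and hence the whole diagonal, to within $3\zeta$. From now on we condition on tapes for which all these bounds hold. The tapes are independent of the simulation's random choices.

\emph{Cost.} The rate of a step is the product of the densities $2^{-j}$ along its address. Its \emph{universe} is the intersection of the corresponding sets, so a universe of rate $q$ has expected size $qK$. A step reads, at its own rate, the entries between its universe and all arms pinned in its state. Every arm lies in the universe of the step during which it is pinned, so this includes the entries between any two pins. A state has at most $(D+1)(1+(J+1)(\lceil h^5\rceil+R^3))\le h^6$ pins.

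Beyond the initial samples, a step of rate $q$ thus reads $O(L\zeta^{-2}h^6q\sqrt{Kd})$ samples from first tapes. Steps with the same address share a universe, so together they read $O(L\zeta^{-2}\sqrt{Kd})$ samples from second tapes in expectation. For each $(r,i,j)$, a step of rate $q$ starts at most $2^{j+1}R$ steps of rate $2^{-j}q$. These rates sum to at most $2(J+1)R^3q\le R^4q$. Hence the sum of the rates of all steps is $O(L^2R^{4D})=O(L^2K^{8\gamma})$, and so is the number of addresses. The expected number of rounds is $L^{O(1)}K^{42\gamma}(\sqrt{Kd}+K)$, and Markov's inequality gives the stated budget.

\emph{Stability.} Consider a state with pins $B=(a_1,\dots,a_k)$, made with factors $s_i$ and innovations $z_i$. Write $\omega^0=(\mu^0,M^0,1)$. Let $FF^T=I+M^0_{BB}$ be the Cholesky factorization and put $c_a=F^{-1}M^0_{Ba}$. Then
\[
M_{ab}=M^0_{ab}-c_a^Tc_b,\qquad \mu_a=\mu^0_a+\sum_i(c_a)_i\sqrt{s_i}\,z_i .
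\]
If $FF^T$ moves in direction $\Delta$, the derivative of $F^{-1}$ is $-\mathrm{low}(F^{-1}\Delta F^{-T})F^{-1}$, where $\mathrm{low}$ keeps the lower triangle and halves the diagonal. Its norm is at most $\|F^{-1}\|^3\|\Delta\|_F$. Between the true and the estimated matrix we have $FF^T\succeq I/2$, so $F^{-1}$ changes by $O(kV\zeta)$. If all $|z_i|\le L$, the errors in $M_{ab}$, $\mu_a$ and the scores are therefore at most $k^2L^{O(1)}\zeta\le L^{-4}$. The run draws $K^{O(D)}$ innovations, so the probability that one exceeds $L$ in absolute value is negligible.
\end{proof}

To avoid conditioning on the last event, we analyze a version of the algorithm that is given exact values in any state with an innovation $|z|>L$. The two versions agree except with negligible probability.

\section{Conclusion}

When the arms share a noise variance, the cost of estimating the optimal value at fixed accuracy falls from $K\sqrt d$ to essentially $\sqrt{Kd}+K$. It falls no further, and it falls only for adaptive algorithms. Our upper bound reaches error $(\log K)^{-1/2+o(1)}$, and the gain has disappeared by error about $d^{-1/4}$. We do not know the complexity in between, or whether the factor $K^{o(1)}$ can be removed.

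\section{Proof of Proposition~\ref{prop:cert}}

The standard facts used below are collected in Section~\ref{sec:aux}.

\subsection{Three Gaussian Inequalities}

The first lemma bounds the price of certifying an event under a shrunken law.

\begin{lemma}\label{lem:shrink}
Let $0<p\le1$ and $z\sim N(0,1)$. Every log-concave $u:\mathbb R\to[0,1]$ satisfies
\begin{equation}\label{eq:holder}
\E\,u(z)^p\le\big(\E\,u(\sqrt p\,z)\big)^p .
\end{equation}
Consequently, for log-concave $\psi:\mathbb R^K\to[0,1]$, the quantity $(\E_p\psi(X))^p$ is a supermartingale along any adaptively chosen sequence of pins.
\end{lemma}

\begin{proof}
We may assume that $u$ is not zero almost everywhere. Put $g(z)=u(z)e^{-z^2/(2p)}$ and
\[
\varphi(r)=\frac1r\log\Big(\sqrt{\frac r{2\pi p}}\int g^r\Big).
\]
Inequality~\eqref{eq:holder} says that $\varphi(p)\le\varphi(1)$. Differentiation gives $r^2\varphi'(r)=\frac12\log(2\pi ep/r)-\mathcal H(\nu_r)$, where $\nu_r$ is the density proportional to $g^r$ and $\mathcal H$ is differential entropy. By Fact~\ref{fact:lc}, $\nu_r$ has variance at most $p/r$. Gaussians maximize entropy for a given variance, so $\varphi'\ge0$.

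For the second claim, let $u(z)$ be the value of $\E_p\psi$ after a pin with innovation $z$. It is log-concave by Fact~\ref{fact:lc}, and the value before the pin is $\E\,u(\sqrt p\,z)$.
\end{proof}

For the next two lemmas fix a state and a nonempty set $A$. Write $X_a(g)=\mu_a+w_a^Tg$, where $w_a^Tw_b=sM_{ab}$. If $g$ is standard Gaussian, then $X(\sqrt p\,g)$ has law $\PP_p$. Define a graph on $A$ by
\[
\Gamma(a)=\{b\in A\setminus\{a\}:M_{ab}>L^{-3}\}.
\]
The second lemma says that few arms can be large and also beat their neighbors. This is why the recursion may ignore non-neighbors.

\begin{lemma}\label{lem:local}
If $\PP_1(f_A\le t)\ge K^{-20}$, then for all $0<p\le1$ and $S\subseteq A$,
\[
\E_p\sum_{a\in S}\frac{e^{X_a}}{e^t+e^{X_a}+Z_{\Gamma(a)\cap S}}\le L^7\,\E_p\min\{1,e^{f_A-t}\}+Ke^{-L^2/4}.
\]
\end{lemma}

\begin{proof}
The set $E=\{g:f_A(X(g))\le t\}$ is closed and convex, so $\dist(\cdot,E)$ is convex. Jensen's inequality and Fact~\ref{fact:dist} give $\E\dist(\sqrt p\,g,E)\le\E\dist(g,E)\le\sqrt{40L}$. Hence $\dist(\sqrt p\,g,E)\le L$ except with probability $e^{-L^2/4}$. The sum is always at most $\min\{K,e^{f_A-t}\}$. It therefore suffices to bound it by $L^7$ at any point $g'$ within distance $L$ of some $y\in E$.

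Let $B=\{a\in S:w_a^T(g'-y)\ge1\}$. The arms outside $B$ contribute at most $e\cdot e^{-t}Z_A(X(y))\le e$. For the arms in $B$ we use the Caro--Wei argument~\cite{as}. Give each $a\in B$ an independent exponential clock of rate $e^{X_a}$. The arms that ring before all their neighbors in $B$ form an independent set, whose expected size is at least the contribution of $B$. An independent set $I\subseteq B$ of size $k$ satisfies
\[
k^2\le L^2\Big\|\sum_{a\in I}w_a\Big\|^2\le L^2(kV+k^2L^{-3}),
\]
so $k\le2L^6$. The sum is thus at most $e+2L^6\le L^7$.
\end{proof}

The third lemma is a sharp threshold statement. If the arms that matter are nearly uncorrelated, a slight shrinking turns a polynomially small probability into one close to $1$. Put
\begin{equation}\label{eq:pi}
\Phi_t=\log(1+e^{f_A-t}),\qquad \pi_a=\E_p\frac{e^{X_a}}{e^t+Z_A},\qquad \chi=\sum_{a,b\in A}\pi_a\pi_bM_{ab}^2 .
\end{equation}

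\begin{lemma}\label{lem:threshold}
If $\PP_1(f_A\le v)\ge K^{-20}$, then for all $0<p\le1$ and integers $1\le k\le L$,
\[
\E_p\Phi_t\le e^{v-t}+L\big(L^{6k}\sqrt\chi+p^kV\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
View $\Phi=\Phi_t$ as a convex function on the underlying Gaussian space. Let $g,g'$ be independent standard Gaussians and $x=\sqrt p\,g+\sqrt{1-p}\,g'$. Let $y$ be the point of $\{f_A\le v\}$ nearest to $x$, and put $F(g)=(\nabla\Phi)(\sqrt p\,g)$. By convexity,
\[
e^{v-t}\ge\Phi(y)\ge\Phi(\sqrt p\,g)+\sqrt{1-p}\,F(g)^Tg'+F(g)^T(y-x).
\]
The middle term has mean zero. Also $y$ is a function of $x$, and $\E\|y-x\|^2\le40L\le L^2$ by Fact~\ref{fact:dist}. Cauchy--Schwarz and Fact~\ref{fact:hermite} give
\[
\E_p\Phi\le e^{v-t}+L\big(\E\|\E[F(g)\mid x]\|^2\big)^{1/2}=e^{v-t}+L\Big(\sum_{i\ge0}p^iW_i\Big)^{1/2},\qquad W_i=\frac{\|\E D^iF\|^2}{i!}.
\]
Since $\sum_iW_i=\E\|F\|^2\le V$, the terms with $i\ge k$ contribute at most $p^kV$.

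For $n=i+1\le k$ we have $W_i\le\|\E(D^n\Phi)(\sqrt p\,g)\|^2$. Here $D^n\Phi$ is the $n$th cumulant tensor of a vector that equals $w_a$ with probability $e^{X_a}/(e^t+Z_A)$ and equals $0$ otherwise. Expand the cumulant in moments. This writes $\E D^n\Phi$ as a combination of tensors $\E[u_1\otimes\dots\otimes u_n]$, where each $u_j$ equals $w_a$ with probability $\pi_a$ and $0$ otherwise. The absolute values of the coefficients sum to at most $n^n$, which bounds the number of ordered partitions of $[n]$. Using an independent copy $(u_j')$, each such tensor has squared norm
\[
\E\prod_{j=1}^nu_j^Tu_j'\le V^{n-1}\sum_{a,b}\pi_a\pi_b|M_{ab}|\le V^{n-1}\sqrt\chi .
\]
So $W_i\le n^{2n}V^{n-1}\sqrt\chi\le L^{6n-4}\sqrt\chi$. Summing over $n\le k$ completes the proof.
\end{proof}

\subsection{Analysis of a Trial}

We prove Proposition~\ref{prop:cert} by induction on $\ell$. It is trivial when $A$ is empty, and in particular for $\ell=0$. Assume it for $\ell-1$, let $0<|A|<h^\ell$, and write $\lambda=\lambda_{\ell-1}$. Call a state \emph{sparse} if $\|M_{AA}\|\le|A|/h^2$ in operator norm.

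\begin{proposition}\label{prop:trial}
On a sparse state, the output of $\Trial_\ell$ has the following properties.
\begin{enumerate}
\item[(a)] For every $G\subseteq A$ and $t\ge-\infty$, it contains an arm of $G$ with score at least $t$ with probability at least $\frac13\E_1\big[(Z_G/Z_A)\mathbf 1\{f_A\ge t\}\big]-R^{-3/4}$.
\item[(b)] If $\PP_1(f_A\le t)\ge K^{-20}$, it contains a score of at least $t$ with probability at most $e^{3\lambda}(2\E_1\Phi_t)^{1/2}+K^{-8}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p=p_{\ell-1}$. The set $A'$ contains $\Gamma(a)\cap S_j$, and its members have $M_{ab}>L^{-3}/3$. Since $\sum_{b\in A}M_{ab}^2\le V\|M_{AA}\|$, we get $|A'|\le9L^{10}|A|/h^2<h^{\ell-1}$. So the size check never removes an arm.

By~\eqref{eq:obs}, $v_a=X_a+\xi+e_a$, where $X$ is the hidden vector of $\omega_a$ and $\xi$ is a centered Gaussian of variance at most $1$. Thus for every $y$,
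\begin{equation}\label{eq:score}
\tfrac12\min\{1,e^{X_a-y}\}\le\Pr(v_a\ge y\mid X)\le2\min\{1,e^{X_a-y}\}.
\end{equation}

Consider the \emph{unpruned} trial, which uses the same randomness and omits line~\ref{line:prune}. Let $n_j(t)$ be the number of its arms that pass test $j$ and have $v_a\ge t-1$. We claim that if $\PP_1(f_A\le t)\ge K^{-20}$, then
\begin{equation}\label{eq:count}
\E\,n_j(t)\le2^je^{3\lambda}\sqrt\phi+K^{-8},\qquad\text{where }\phi=\E_p\min\{1,e^{f_A-t}\}.
\end{equation}

Fix $a$, condition on $S_j$, and let $B=\Gamma(a)\cap S_j$. The set
\[
\mathcal C=\{(v,X):v\ge\max\{t,f_B(X)\}-\lambda\}
\]
is convex. Let $U=\PP_p((v_a,X)\in\mathcal C)$, evaluated in the state $\omega_a$ after test $j$, or when $a$ is removed if that is earlier. If $a$ is counted by $n_j(t)$, then $U\ge1/2$ by part (ii) of the induction hypothesis, outside an event of probability $K^{-10}$. Apply Lemma~\ref{lem:shrink} to the pins made during the tests, then~\eqref{eq:holder} to $z_a$, and then Jensen's inequality to $e_a$. This gives $\E U^p\le u_a^p$, where $u_a$ is the probability of $\mathcal C$ when $X\sim N(\mu,psM)$ and $v=X_a+\xi+e_a$ with $\xi\sim N(0,ps)$. So $a$ is counted with probability at most $2u_a^p+K^{-10}$. By~\eqref{eq:score},
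\[
u_a\le6e^\lambda\,\E_p\frac{e^{X_a}}{e^t+e^{X_a}+Z_{\Gamma(a)\cap S_j}} .
\]
The right side does not depend on whether $a\in S_j$. When averaging over $S_j$ we may therefore multiply it by $2^j\mathbf 1\{a\in S_j\}$. Lemma~\ref{lem:local} then gives
\[
\sum_{a\in A}\E\,u_a\le6e^\lambda2^j\big(L^7\phi+Ke^{-L^2/4}\big).
\]
By concavity, $\sum_a\E\,u_a^p\le K^{1-p}(\sum_a\E\,u_a)^p$. Now~\eqref{eq:count} follows from $K^{1-p}\le e^\lambda$, $12L^7\le e^\lambda$ and $\phi^p\le\sqrt\phi$.

For (b), take $j=0$ in~\eqref{eq:count}. We have $\phi\le2\E_p\Phi_t\le2\E_1\Phi_t$, where the last step uses the convexity of $\Phi_t$.

For (a), choose $t_0$ with $\PP_1(f_A<t_0)\le K^{-20}\le\PP_1(f_A\le t_0)$. Let $\mathcal W_a$ be the event that $v_a\ge f_A\ge\max\{t,t_0\}$ for the hidden vector of $\omega_a$. These events are independent. By~\eqref{eq:score},
\[
\sum_{a\in G}\Pr(\mathcal W_a)\ge\frac\rho2,\qquad\text{where }\rho=\E_1\Big[\frac{Z_G}{Z_A}\mathbf 1\{f_A\ge\max\{t,t_0\}\}\Big]\le1 .
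\]
So one of them occurs with probability at least $1-e^{-\rho/2}\ge\rho/3$. By part (i) of the induction hypothesis, every $a$ for which $\mathcal W_a$ occurs passes all tests, except with probability $(J+1)K^{-9}$. By~\eqref{eq:count} and Markov's inequality, $n_j(t_0)\le2^jR$ for all $j$, except with probability $2(J+1)e^{3\lambda}/R$. In that case pruning removes no arm with $v_a\ge t_0$, because only arms with score at least $t_0-1$ can outrank it. These two failure probabilities, together with the loss $K^{-20}$ from introducing $t_0$, total less than $R^{-3/4}$.
\end{proof}

\subsection{The Induction Step}

We now analyze $\Cert_\ell$. Here $p=p_\ell$ and $t=v+10\lambda$.

\emph{The state becomes sparse.} We have $\tr M_{AA}\le|A|V$. A uniformly random pin from $A$ lowers this trace by at least $\|M_{AA}\|_F^2/(2V|A|)$ in expectation. This exceeds $|A|/(2Vh^4)$ while the state is not sparse. By Fact~\ref{fact:drift}, line~\ref{line:sparsify} produces a sparse state except with negligible probability. Later pins preserve sparsity, and we assume it from now on.

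\emph{Part (ii).} Suppose a phase starts with $\PP_p(f_A\le v+\lambda_\ell)<1-1/L$. Since $t+2\le v+\lambda_\ell$, we have $\PP_p(f_A\ge t+2)>1/L$. Apply Proposition~\ref{prop:trial}(a) to the shrunken state with $G=A$. Each trial returns a score of at least $t+2$ with probability at least $1/(4L)$. The trials are independent, so by the Chernoff bound the phase accepts with negligible probability. A union bound over the phases proves (ii).

\emph{Part (i).} Imagine that all $R$ phases are run even after an acceptance. Define $\pi_a$ and $\chi$ by~\eqref{eq:pi} at the start of each phase. Call the phase \emph{dead} if $\PP_1(f_A\le v)<K^{-20}$, and \emph{diffuse} if $\chi\le R^{-1/2}$.

We first show that a diffuse phase occurs. Let
\[
\Psi=\sum_{a\in A}\pi_a^pM_{aa},\qquad\text{so that}\qquad0\le\Psi\le K^{1-p}V=K^{o(1)}.
\]
In a phase that is not diffuse, the set $G=\{b\in A:\sum_a\pi_aM_{ab}^2\ge R^{-1/2}/2\}$ satisfies
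\[
\E_p[Z_G/Z_A]\ge\sum_{b\in G}\pi_b\ge\frac{R^{-1/2}}{2V^2}.
\]
By Proposition~\ref{prop:trial}(a), each trial returns an arm of $G$ with probability at least $1/R$. So some $b\in G$ is pinned with probability at least $1/2$, and then each $M_{aa}$ falls by at least $M_{ab}^2/(2V)$. Given the lists, the new $M$ is determined. The function $e^{X_a}/(e^t+Z_A)$ is log-concave, so by Lemma~\ref{lem:shrink} the pins do not increase $\pi_a^p$ in conditional expectation. Since $\pi_a^p\ge\pi_a$, the phase lowers $\Psi$ by at least $R^{-1/2}/(8V)$ in expectation. By Fact~\ref{fact:drift}, one of the $R$ phases is diffuse except with negligible probability.

Consider the first diffuse phase. The probability that it is dead and the hidden vector has $f_A\le v$ is at most $K^{-20}$. If it is not dead, apply Lemma~\ref{lem:threshold} with $k=\lfloor\log R/(48\log L)\rfloor$. We have $L^{6k}\sqrt\chi\le R^{-1/8}$ and
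\[
p^k\le\exp\Big(-\frac{\gamma^2\lambda_\ell}{50\log L}\Big)\le e^{-20\lambda},
\]
because $\lambda_\ell=\lambda\log^2L$. Hence $\E_p\Phi_t\le e^{-9\lambda}$, and in particular $\PP_p(f_A\le t)\ge1/2$. Apply Proposition~\ref{prop:trial}(b) to the shrunken state. Each trial returns a score of at least $t$ with probability at most $e^{-\lambda}\le1/(2L^2)$. By the Chernoff bound the phase accepts except with negligible probability. This proves (i) and completes the induction. \qed

\section{Proof of Theorem~\ref{thm:main}, the Upper Bound}

Note that $K<h^D$. Write $f=f_{[K]}$, $p=p_D$, $\lambda=\lambda_D$ and $w=3L^{5/2}$, and evaluate all laws in $\omega^0$. Let $\alpha(v)$ be the acceptance probability at threshold $v$. Proposition~\ref{prop:cert}(i) gives
\[
\alpha(v)\ge\PP_1(f\le v)-K^{-10}.
\]
Proposition~\ref{prop:cert}(ii), Lemma~\ref{lem:shrink} and the inequality $u^p\le u+1-p$ give
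\[
\alpha(v)\le\frac{\PP_p(f\le v+\lambda)^p}{1-1/L}+K^{-10}\le\PP_p(f-\lambda\le v)+O(\lambda/L).
\]
Let $[Y]$ denote $Y$ clipped to $[-w,w]$, so that $\E[Y]=w-\int_{-w}^w\Pr(Y\le v)\,dv$. The output satisfies $L^2\,\E\,\widehat{OPT}=w-\int_{-w}^w\alpha(v)\,dv$. Therefore
\[
\E_p[f-\lambda]-O(w\lambda/L)\le L^2\,\E\,\widehat{OPT}\le\E_1[f]+o(1).
\]
The function $f$ is $1$-Lipschitz in the supremum norm, and $\E_1\|X-\mu\|_\infty\le w$. So the two sides differ by $O(w\lambda/L)$. The tail bound $\Pr(\max_a|\beta_a^Tx|>u)\le2Ke^{-u^2/2}$ shows that clipping changes $\E_1f$ by $o(1)$. Also $0\le\E_1f-L^2\,OPT\le L$. Hence the bias of $\widehat{OPT}$ is $O(\lambda/\sqrt L)$. Its standard deviation is at most $3/\sqrt L$. Chebyshev's inequality and Proposition~\ref{prop:cost} give error $O((\log L)^{2D+2}/\sqrt L)$ with probability at least $2/3$. \qed

\section{Minimax Lower Bound for Passive Algorithms}\label{sec:passive}

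This section and the next use their own notation. The noise is $N(0,1)$, and intercepts are zero unless stated otherwise. Let $s=10\epsilon\le1/2$ and $\tau=s^2/d$, and draw $u,u'\sim N(0,\tau I_d)$ independently. For $d\ge d_0$, with probability at least $0.99$ the three numbers $\|u\|$, $\|u'\|$ and $\|u-u'\|/\sqrt2$ lie in $[0.99s,1.01s]$.

We compare pairs of random instances that, on this event, are valid and have values in two intervals more than $2\epsilon$ apart. An algorithm with error $\epsilon$ makes the two laws $P,Q$ of its transcript differ by at least $0.32$ in total variation. Pinsker's inequality then gives
\begin{equation}\label{eq:pinsker}
\KL(P\|Q)\ge1/5 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
For $a<b$, let $P_{ab}$ have $\beta_a=\beta_b=u$, and let $Q_{ab}$ have $\beta_a=u$ and $\beta_b=u'$. All other arms are zero. For $K\ge3$ the two values are
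\[
\frac{\|u\|}{\sqrt{2\pi}}\le0.41s\qquad\text{and}\qquad\frac{\|u\|+\|u'\|+\|u-u'\|}{2\sqrt{2\pi}}\ge0.67s .
\]
For $K=2$ they are $0$ and $\|u-u'\|/\sqrt{2\pi}\ge0.55s$. So~\eqref{eq:pinsker} applies.

Condition on the contexts and actions, whose law is the same on every instance. The reward vectors are centered Gaussians with covariances $\Sigma,\Sigma'\succeq I$. Their divergence is at most the symmetrized divergence
\[
\tfrac12\tr\big((\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\big)\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .
\]
Entry $(t,t')$ of $\Sigma-\Sigma'$ is $\tau x_t^Tx_{t'}$ if $\{a_t,a_{t'}\}=\{a,b\}$, and zero otherwise. Summing over pairs of arms,
\[
\frac15\binom K2\le\frac{\tau^2}2\sum_{t\ne t'}\E(x_t^Tx_{t'})^2\le\frac{s^4T^2}{2d}.\qedhere
\]
\end{proof}

\section{Minimax Lower Bounds for Adaptive Algorithms}

\subsection{Notation}

Fix a round $t$ and a set $G$ of arms. With sums over the earlier rounds in which an arm of $G$ was pulled, put
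\[
V_G=\sum x_ix_i^T,\qquad C_G=(\tau^{-1}I+V_G)^{-1},\qquad m_G=C_G\sum y_ix_i,\qquad\nu_G=\sum\eta_ix_i .
\]
We write $a$ for $\{a\}$ and $\bar a$ for its complement, and omit the subscript when $G=[K]$. Suppose the arms of $G$ share one $N(0,\tau I)$ vector that is independent of the other arms. Then, given the history, their next reward on context $x$ has law $N(m_G^Tx,\,1+x^TC_Gx)$. For two normal laws with variances at least $1$, the divergence is at most the squared difference of the means plus the squared difference of the variances.

\subsection{Proofs}

\textbf{Intuition:} Let all arms be equal except possibly one, which has the same length and another direction. Reward variances do not reveal this arm. Detecting it requires the product of its sample size and the total sample size to be of order $d/\epsilon^4$, and a typical arm gets only $T/K$ samples.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
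Under $P$ every arm has vector $u$, so $OPT=0$. Under $Q_a$ arm $a$ has vector $u'$ instead, so $OPT\ge0.55s$. We bound the contribution of round $t$ to $\sum_a\KL(P\|Q_a)$ in the chain rule. The predictive law under $Q_a$ uses $G=\{a\}$ if $a$ is pulled, and $G=\bar a$ otherwise. All expectations below are under $P$. Put $\kappa=\tau^2Td=s^4T/d$, and note that
\[
\sum_a\E\|\nu_a\|^2=\sum_a\E\tr V_a\le Td .
\]

\emph{Variances.} We have $0\preceq C_{\bar a}-C=C_{\bar a}V_aC$, with trace at most $\tau^2\tr V_a$. Also $0\preceq C_a-C\preceq\tau I-C$, with trace at most $\tau^2\tr V$. All these traces are at most $s^2\le1$. For $B\succeq0$ of trace at most $1$, $\E_x(x^TBx)^2\le3\tr B$. Only one arm is pulled in the round, so the variance terms contribute at most $3\kappa+3\kappa$.

\emph{Means.} Whichever arm is pulled, these terms sum to at most
\[
\sum_a\big((m-m_{\bar a})^Tx_t\big)^2+2(m^Tx_t)^2+2\sum_a(m_a^Tx_t)^2,
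\]
and $x_t$ is independent of the vectors in this expression. We bound their squared norms.
\begin{enumerate}
\item Since $m=\E[u\mid\text{history}]$, we have
\[
C_{\bar a}^{-1}(m-m_{\bar a})=\sum_{i<t:\,a_i=a}y_ix_i-V_am=\E[\nu_a\mid\text{history}].
\]
As $\|C_{\bar a}\|\le\tau$, this gives $\sum_a\E\|m-m_{\bar a}\|^2\le\kappa$.
\item By the law of total variance, $\E\|m\|^2=\E\tr(\tau I-C)\le\kappa$.
\item We have $m_a=C_aV_au+C_a\nu_a$ and $(C_aV_a)^2\preceq\tau V_a$. The matrix $V=\sum_aV_a$ is independent of $u$, so $\sum_a\E\|m_a\|^2\le2\tau\,\E\,u^TVu+2\kappa\le4\kappa$.
\end{enumerate}
Each round thus contributes at most $6\kappa+11\kappa$. By~\eqref{eq:pinsker}, $K/5\le17s^4T^2/d$, so $T=\Omega(\sqrt{Kd}/\epsilon^2)$.

The term $K/\epsilon^2$ comes from the standard non-contextual construction (see also~\cite{lee}). Compare the all-zero instance with the instances in which one intercept equals $s$. The $K$ divergences sum to $Ts^2/2$, so $T\ge2K/(5s^2)$.
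\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $P$ be the all-zero instance, and choose an arm $a$ that is pulled at most $T/K$ times in expectation under $P$. Let $Q$ have $\beta_a=u$ and all other arms zero, so that $OPT\ge0.39s$. The previous proof shows $T\ge K$, so $n=\lceil100T/K\rceil$ is $O(T/K)$. Halt the algorithm just before it would pull $a$ for the $(n+1)$st time. This happens with probability at most $0.01$ under $P$. The halted transcripts therefore still have total variation at least $0.3$, and their divergence is $\Omega(1)$.

Let $I_t$ indicate that $a$ is pulled in round $t$. The divergence is at most
\[
\E_P\sum_tI_t\big((m_a^Tx_t)^2+\tau^2\|x_t\|^4\big).
\]
Since $d\ge\log K$, we have $\|x_t\|^2=O(d)$ except with probability $K^{-2}$. Together with $\sum_tI_t\le n$ and Cauchy--Schwarz, this gives $\E\sum_tI_t\|x_t\|^2=O(nd)$ and $\E\sum_tI_t\|x_t\|^4=O(nd^2)$.

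Under $P$ we have $\|m_a\|\le\tau\|\nu_a\|$, and $\nu_a$ is a martingale in $t$. Doob's inequality gives $\E\max_t\|m_a\|^2=O(\tau^2nd)$. A standard normal $g$ satisfies $\E\,g^2\mathbf 1\{g^2>4\log K\}=O(1/K)$. Hence
\[
\E\sum_tI_t(m_a^Tx_t)^2\le\big(4n\log K+O(T/K)\big)\,\E\max_t\|m_a\|^2=O(\tau^2n^2d\log K).
\]
We conclude that $s^4(n^2\log K/d+n)=\Omega(1)$, which is the claim.
\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

Below, $g$ is a standard Gaussian vector.

\begin{fact}[Pr\'ekopa and Brascamp--Lieb, see~\cite{bl}]\label{fact:lc}
Marginals of log-concave functions are log-concave. If $u$ is log-concave on $\mathbb R$, a probability density proportional to $u(z)e^{-z^2/(2\sigma^2)}$ has variance at most $\sigma^2$.
\end{fact}

\begin{fact}[Gaussian transportation and concentration, see~\cite{talagrand,chatterjee}]\label{fact:dist}
For every closed set $E$, $\E\dist(g,E)^2\le2\log(1/\Pr(g\in E))$. For $1$-Lipschitz $\varphi$ and $u\ge0$, $\Pr(\varphi(g)\ge\E\varphi(g)+u)\le e^{-u^2/2}$.
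\end{fact}

\begin{fact}[Hermite expansion, see~\cite{chatterjee}]\label{fact:hermite}
Let $F$ be a bounded, smooth, vector-valued function whose derivatives of each order are bounded. Let $x=\sqrt p\,g+\sqrt{1-p}\,g'$, where $g'$ is an independent copy of $g$ and $0\le p\le1$. With Euclidean norms on tensors,
\[
\E\big\|\E[F(g)\mid x]\big\|^2=\sum_{i\ge0}\frac{p^i}{i!}\,\|\E D^iF(g)\|^2 .
\]
\end{fact}

\begin{fact}[Drift]\label{fact:drift}
Suppose an adapted process with values in $[0,B]$ decreases by at least $\delta$ in conditional expectation at each step before a stopping time $\theta$. Then $\Pr(\theta>n)\le2^{-\lfloor n/\lceil2B/\delta\rceil\rfloor}$.
\end{fact}

\begin{proof}
By optional stopping, the expected remaining time is at most $B/\delta$ after any history. Apply Markov's inequality to consecutive blocks of $\lceil2B/\delta\rceil$ steps.
\end{proof}

\end{document}
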